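\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of Munsonius' tail bounds\\ for recursions of sum type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Munsonius' tail bounds for multivariate distributional
recursions of sum type. The recursion starts from zero, its toll term is centered and
bounded, and the sum of the squared operator norms of its coefficients is
stochastically dominated by $1-U(1-U)$, with $U$ uniform on $[0,1]$.
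All five bounds, with their original constants, are read off from one explicit
estimate for the Laplace transform, proved by a single induction.
The estimate works in any norm. With the maximum norm it also yields, without an urn
coupling, the known tail bounds for the internal path length and the Wiener index of
random $b$-ary recursive trees with bounded edge weights.
\end{abstract}

\section{Introduction}

After centering and scaling, the cost of a divide and conquer algorithm or a
functional of a random tree often obeys a recursion of sum type,
\begin{equation}\label{rec}
X_n\eqd\sum_{i=1}^b A_i(I_n)X^{(i)}_{I_{n,i}}+d(I_n,Z)\qquad(n\ge2).
\end{equation}
Here $X_n$ takes values in $\R^k$, the random vector $I_n\in\{0,\ldots,n-1\}^b$ lists
the sizes of the subproblems, and $Z$ is a further random vector.
The $k\times k$ matrices $A_i$ and the toll $d$ are deterministic functions of their
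arguments, and $E[d(I_n,Z)]=0$.
We have $X_m^{(i)}\eqd X_m$, and the sequences $(X^{(1)}_m)_m,\ldots,(X^{(b)}_m)_m$
and the pair $(I_n,Z)$ are independent.
An empty subproblem contributes nothing, that is, $X_0=0$.

The purpose of this note is to give a simple proof of the following result of
\citet[Theorem~1.1]{M12}. In it, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\op$
is the induced operator norm, $\preceq_{\mathrm{st}}$ is the stochastic order, and $U$
is uniform on $[0,1]$.

\begin{theorem}[Munsonius]\label{thm:tail}
Suppose that $(X_n)$ satisfies \eqref{rec} with $X_1=0$. Suppose also that, for some
$D>0$ and every $n\ge2$, we have $\|d(I_n,Z)\|\le D$ almost surely and
\begin{equation}\label{dom}
\sum_{i=1}^b\|A_i(I_n)\|_\op^2\preceq_{\mathrm{st}}1-U(1-U).
\end{equation}
Define $\gamma\approx2.0047$ by $\gamma>0$ and $e^{2/\gamma}-2/\gamma=12/7$, write
$L_0\approx5.0177$ for the largest solution of $e^L=6L^2$, and put
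$C:=48D/\gamma+D\sqrt{48(48/\gamma^2-5)}$.
Then, for $n\ge1$, $1\le j\le k$ and either choice of sign,
\begin{equation}\label{bounds}
P(\pm X_{n,j}>t)\le
\begin{cases}
\exp\bigl(-\frac{t^2}{10\gamma^2D^2}\bigr), & 0\le t\le5\gamma D,\\[.6ex]
\exp\bigl(\frac52-\frac{t}{\gamma D}\bigr), & 5\gamma D<t\le C,\\[.6ex]
\exp\bigl(-\frac{t^2}{96D^2}\bigr), & C<t\le48DL_0,\\[.6ex]
\exp\bigl(24L_0^2-\frac{L_0}{D}t\bigr), & 48DL_0<t\le4De^{L_0},\\[.6ex]
\exp\bigl(\frac tD-\frac tD\log\frac{t}{4D}\bigr), & 4De^{L_0}<t.
\end{cases}
\end{equation}
\end{theorem}

The original statement leaves the convention $X_0=0$ implicit. It also assumes
$\|A_i\|_\op\le1$, which we omit because \eqref{dom} already gives
$\|A_i(I_n)\|_\op\le1$ almost surely.

All five cases in \eqref{bounds} come from the one function
\[
\psi(u):=6\,(\cosh u-1+u^2),\qquad u\ge0.
\]
It bounds the logarithm of the Laplace transform on the whole space, under a condition
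weaker than \eqref{dom}.

\begin{theorem}\label{thm:laplace}
Let $\|\cdot\|$ be any norm on $\R^k$, with dual norm $\|\cdot\|_*$ and induced
operator norm $\|\cdot\|_\op$. Suppose that $(X_n)$ satisfies \eqref{rec} with $X_1=0$,
and put $V_n:=1-\sum_{i=1}^b\|A_i(I_n)\|_\op^2$. If, for every $n\ge2$, we have
$\|d(I_n,Z)\|\le D$ almost surely and
\begin{equation}\label{small}
P(V_n\le x)\le3x\qquad\text{for }0\le x\le1/6,
\end{equation}
then
\[
E\bigl[e^{\ip{s}{X_n}}\bigr]\le\exp\bigl(\psi(D\|s\|_*)\bigr)
\qquad\text{for all }s\in\R^k\text{ and }n\ge0.
\]
\end{theorem}

The free choice of the norm also shortens the main application,
\citet[Theorem~1.2]{M12}, which was obtained there from a coupling of P\'olya urns and
an eigenvalue computation.

\begin{corollary}[Munsonius]\label{cor:tree}
Let $b\ge2$. Let $W_n$ and $P_n$ be the Wiener index and the internal path length of a
random $b$-ary recursive tree with $n$ nodes, whose edge weight vector $Z$ has bounded,
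non-negative and identically distributed entries. Then there is a $D>0$ such that, for
all $n\ge1$, the bounds \eqref{bounds} hold for $(W_n-E[W_n])/n^2$ and for
$(P_n-E[P_n])/n$.
\end{corollary}

Bounding Laplace transforms by induction along the recursion is the method of
\citet{R91} for quicksort; \citet{MH96} treat the same example by martingale
differences. \citet[Section~4]{FJ01} made R\"osler's constants explicit, and $L_0$
originates there. \citet{AN07} carried the method over to the Wiener index of binary
search trees by means of operator norms, and \citet{M12} extended their argument to
\eqref{rec}. One-dimensional recursions are studied by \citet{RS07}.
Comparison functions with non-quadratic exponents are used by \citet{GG96} for
perpetuities, by \citet{J15} and \citet{FH19} for the quicksort limit, and by
\citet{AD17}, who call them super-solutions, for the smoothing transform. These four
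papers aim at tail asymptotics of limit laws rather than explicit bounds for all $n$
and $t$.

The proof in \citet{M12} runs two inductions. For small arguments it uses the
Cauchy--Schwarz inequality, two Taylor estimates and the sign of a quartic polynomial.
For large arguments it replaces the toll by its maximum and quotes an inequality of
Fill and Janson, whose proof involves three further ranges and a numerical check.
We keep R\"osler's induction and Chernoff's bound, and replace all of these estimates
by one observation. If $\xi$ is centered and $|\xi|\le u$, then the weight
$e^\xi/\cosh u$ has mean at most $1$ and is at most $2$, so weighting by it at most
doubles the probability of any event. This separates the toll from the coefficients for
small and large $u$ alike. The constants $\gamma$ and $L_0$ enter only in the final
substitution.

Section~\ref{sec:general} contains the proofs of Theorems~\ref{thm:laplace}
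and~\ref{thm:tail} and uses no outside results. Section~\ref{sec:trees} describes the
tree model and proves Corollary~\ref{cor:tree}.

We write $\ip{\cdot}{\cdot}$ for the standard inner product, $e_j$ for the $j$-th unit
vector, and $\|s\|_*=\sup_{\|y\|\le1}\ip{s}{y}$ for the dual norm. Thus
$\|A^Ts\|_*\le\|A\|_\op\|s\|_*$ for every matrix $A$.

\section{Upper tail bounds for the general recursion}\label{sec:general}

The power series of $\cosh$ shows that $(\cosh u-1)/u^2$, and hence $\psi(u)/u^2$, is
increasing for $u>0$. Since $\cosh1<5/3$, it follows that
\begin{equation}\label{cosh}
\cosh u-1\le\tfrac23u^2\qquad\text{for }0\le u\le1.
\end{equation}

The next lemma is the induction step. Its proof starts from the chord bound of
\citet{H63}, and the comparison with a uniform distribution is modelled on
\citet[(4.6)]{FJ01}.

\begin{lemma}\label{lem:step}
Let $u\ge0$, and let $\xi$ and $V$ be real random variables, possibly dependent. If
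$E[\xi]=0$, $|\xi|\le u$ almost surely, and $P(V\le x)\le3x$ for $0\le x\le1/6$, then
\[
E\bigl[e^{\xi-\psi(u)V}\bigr]\le1.
\]
\end{lemma}

\begin{proof}
We may assume $u>0$. By convexity $e^\xi\le\cosh u+(\xi/u)\sinh u$, so
$e^\xi\le2\cosh u$ and $E[e^\xi]\le\cosh u$. Using the first of these two bounds for
$x\le1/6$ and the second for $x>1/6$, we get
\[
E\bigl[e^\xi\one_{\{V\le x\}}\bigr]\le\cosh u\cdot\min\{6x,1\}\qquad(x\ge0).
\]
Put $a:=\cosh u-1+u^2$, so that $\psi(u)=6a$, and integrate over $[0,\infty)$ against
$6ae^{-6ax}\,dx$. As $V>0$ almost surely, this gives
\[
E\bigl[e^{\xi-\psi(u)V}\bigr]\le\cosh u\int_0^{1/6}6e^{-6ax}\,dx
=\cosh u\cdot\frac{1-e^{-a}}{a}.
\]
Finally, because $\tanh y\le\min\{1,y\}$ for $y>0$,
\[
\frac{a}{1-e^{-a}}=\frac a2+\frac{a/2}{\tanh(a/2)}
\ge\max\Bigl\{a,\,1+\frac a2\Bigr\}\ge\cosh u.
\]
In the last step, $a\ge\cosh u$ if $u\ge1$, and $1+a/2\ge\cosh u$ by \eqref{cosh} if
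$u\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
We use induction on $n$, for all $s$ at once. The cases $n=0,1$ are trivial.
For $n\ge2$ put
\[
u:=D\|s\|_*,\qquad \xi:=\ip{s}{d(I_n,Z)},\qquad r_i:=\|A_i(I_n)\|_\op.
\]
Then $E[\xi]=0$ and $|\xi|\le u$. Condition \eqref{small} at $x=0$ gives $r_i\le1$
almost surely. Since $\psi(v)$ and $\psi(v)/v^2$ increase with $v$,
\[
\psi\bigl(D\|A_i(I_n)^Ts\|_*\bigr)\le\psi(r_iu)\le r_i^2\,\psi(u).
\]
Condition on $(I_n,Z)$ in \eqref{rec}, and apply the induction hypothesis to the $b$
independent vectors $X^{(i)}_{I_{n,i}}$ with arguments $A_i(I_n)^Ts$. Together with
Lemma~\ref{lem:step}, this yields
\[
E\bigl[e^{\ip{s}{X_n}}\bigr]
\le E\Bigl[\exp\Bigl(\xi+\psi(u)\sum_{i=1}^br_i^2\Bigr)\Bigr]
=e^{\psi(u)}E\bigl[e^{\xi-\psi(u)V_n}\bigr]\le e^{\psi(u)}.\qedhere
\]
\end{proof}

It remains to read off the tail bounds.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
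For $0\le x\le1/6$ we have $(1-3x)^2\le1-4x$, so \eqref{dom} implies
\[
P(V_n\le x)\le P\bigl(U(1-U)\le x\bigr)=1-\sqrt{1-4x}\le3x.
\]
Hence Theorem~\ref{thm:laplace} applies. Put $\tau:=t/D$ and take $s=\pm(u/D)e_j$.
As $\|e_j\|_*=1$, Markov's inequality gives
\begin{equation}\label{chernoff}
P(\pm X_{n,j}>t)\le\exp\bigl(\psi(u)-u\tau\bigr)\qquad\text{for every }u\ge0.
\end{equation}
The function $\psi$ satisfies
\begin{equation}\label{three}
\psi(u)\le\tfrac52\gamma^2u^2\ \ (u\le1),\qquad
\psi(u)\le24u^2\ \ (u\le L_0),\qquad
\psi(u)\le4e^u\ \ (u\ge L_0).
\end{equation}
For the first bound, \eqref{cosh} gives $\psi(u)\le10u^2$, and $\gamma>2$ because
$e-1>12/7$. The third holds because $\psi(u)\le3e^u+6u^2$, and $6u^2\le e^u$ for
$u\ge L_0$. At $u=L_0$ it reads $\psi(L_0)\le24L_0^2$, and the second bound follows
since $\psi(u)/u^2$ increases.

Now insert \eqref{three} into \eqref{chernoff} with the following values of $u$.
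\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
\text{range of }\tau & u & \text{bound on }\psi(u) & \text{bound on }\psi(u)-u\tau\\ \hline
0\le\tau\le5\gamma & \tau/(5\gamma^2) & \frac52\gamma^2u^2 & -\tau^2/(10\gamma^2)\\
5\gamma<\tau\le C/D & 1/\gamma & \frac52\gamma^2u^2 & 5/2-\tau/\gamma\\
C/D<\tau\le48L_0 & \tau/48 & 24u^2 & -\tau^2/96\\
48L_0<\tau\le4e^{L_0} & L_0 & 24u^2 & 24L_0^2-L_0\tau\\
4e^{L_0}<\tau & \log(\tau/4) & 4e^u & \tau-\tau\log(\tau/4)
\end{array}
\]
In each row $u$ lies in the range required by \eqref{three}, and the last column is the
exponent in \eqref{bounds}.
\end{proof}

\section{Application to random trees}\label{sec:trees}

The random $b$-ary recursive tree starts as a root with $b$ free positions for
children. At each step a uniformly chosen free position receives a new node, which
brings $b$ free positions of its own. Every node carries a copy of
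$Z=(Z_1,\ldots,Z_b)$, which gives the lengths of the edges to its children. These
copies are independent of each other and of the shape of the tree. In the tree with $n$
nodes, $P_n$ is the sum of the distances of the nodes from the root, and $W_n$ is the
sum of the distances over all unordered pairs of nodes.

Let $I_{n,1},\ldots,I_{n,b}$ be the sizes of the subtrees of the root, and put
$x_i:=I_{n,i}/n$. We quote the decomposition at the root; see \citet{MR11} and
\citet[Section~3.1]{M12}. Under the assumptions of Corollary~\ref{cor:tree}, the vector
\[
X_n:=\Bigl(\frac{W_n-E[W_n]}{n^2},\ \frac{P_n-E[P_n]}{n}\Bigr)^T
\]
satisfies \eqref{rec} with $X_1=0$, with coefficients
\[
A_i(I_n)=\begin{bmatrix}x_i^2&x_i(1-x_i)\\0&x_i\end{bmatrix},
\]
and with a centered toll whose Euclidean norm is almost surely at most a constant $D$
independent of $n$.

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
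Equip $\R^2$ with the maximum norm. Then the toll is still bounded by $D$, and
$\|e_j\|_*=1$. Both rows of $A_i(I_n)$ are non-negative with sum $x_i$, so
$\|A_i(I_n)\|_\op=x_i$. Since $\sum_ix_i\le1$,
\[
V_n=1-\sum_{i=1}^bx_i^2\ge1-\max_ix_i.
\]
Put $\alpha:=1/(b-1)$. While the tree grows, a subtree of the root with $m$ nodes has
$(b-1)(m+\alpha)$ free positions. The other subtrees, with $l$ nodes in total, have
$(b-1)(l+1)$. Multiplying the probabilities of the $n-1$ insertions gives, for
$1\le m\le n-1$,
\begin{align*}
P(I_{n,i}=m)
&=\binom{n-1}{m}\frac{\alpha(\alpha+1)\cdots(\alpha+m-1)\,(n-1-m)!}
{(\alpha+1)\cdots(\alpha+n-1)}\\
&=\frac{\alpha}{m+\alpha}\prod_{q=m+1}^{n-1}\frac{q}{q+\alpha}\le\frac\alpha m.
\end{align*}
Let $0\le x\le1/6$. If $V_n\le x$, then some $I_{n,i}$ takes a value $m$ with
$n(1-x)\le m\le n-1$. There are at most $nx$ such values, and each is at least $5n/6$.
Therefore
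\[
P(V_n\le x)\le b\cdot nx\cdot\frac{6\alpha}{5n}=\frac{6b}{5(b-1)}\,x\le3x.
\]
Theorem~\ref{thm:laplace} now gives \eqref{chernoff} for both coordinates of $X_n$, and
\eqref{bounds} follows from \eqref{chernoff} as in Section~\ref{sec:general}.
\end{proof}

\end{document}
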